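# Stochastically Dominant Peer Prediction with Optimal Sensitivity for Any Number of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer prediction mechanism is *SD-truthful* if the score of an honest agent first-order stochastically dominates her score under any deviation. Zhang, Xu, Pennock and Schoenebeck proved that their enforced agreement (EA) mechanism is SD-truthful for binary, self-predicting signals. They asked for SD-truthful mechanisms with high *sensitivity* to effort on larger signal spaces.

For any number of signals, we construct a detail-free mechanism that is exactly SD-truthful under every information structure, even when an agent chooses all her reports jointly. At almost every information structure, its sensitivity is asymptotically that of the best mechanism that knows the structure and is truthful only in expectation. For binary signals, it asymptotically attains the Cramér–Rao bound at every correlated structure with full support, whereas EA can miss this bound by an arbitrarily large factor.

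## 1 Introduction

Platforms that collect labels, grades or preferences often cannot check the answers they receive. Peer prediction scores an agent by comparing her answers with a peer's. The classical guarantee is that honesty maximizes the **expected score**. This is not enough when scores are converted into bonuses or letter grades, or when agents are not risk neutral.

Zhang et al. [18] therefore introduced SD-truthfulness, under which honesty is optimal for **every increasing utility function**. A binary lottery achieves this property but hides most of the information about an agent's effort, so they compare mechanisms by their sensitivity. Their main result [18, Theorem 6.1] is that EA, which needs neither lotteries nor knowledge of the prior, is SD-truthful for binary, self-predicting signals. They also show that EA generally fails with three signals.

This leaves open how much sensitivity SD-truthfulness must cost. We show that asymptotically, and outside a null set of information structures, it costs none.

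### 1.1 Our Results

We first identify the benchmark. With $n$ questions and information structure $J$, **no truthful mechanism has sensitivity above $\sqrt n\,\kappa(J)$**, where $\kappa(J)$ is the value of a single-question optimization problem (Proposition 4.1).

When $J$ is known, **adding one noise term to the total score gives SD-truthfulness** and asymptotically attains the benchmark (Proposition 5.1).

Our main result, Theorem 6.1, removes the knowledge of $J$. **For any number $c$ of signals, one detail-free mechanism is exactly SD-truthful at every $J$ and has sensitivity $(1-o(1))\sqrt n\,\kappa(J)$ at almost every $J$.** Both hypotheses of the EA theorem are thus removed, and an optimality guarantee is added.

| Mechanism | Detail-free | Requirement for SD-truthfulness | Sensitivity |
|---|---|---|---|
| EA [18] | Yes | Binary, self-predicting | Can be an arbitrarily small fraction of the optimum |
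| Rounded peer truth serum [18] | No | Self-predicting | No optimality guarantee |
| Rounded correlated agreement [18] | No | None | No optimality guarantee |
| Rounded DMI [9, 18] | Yes | None | $e^{-\Omega(c)}\sqrt n$ |
| Gated mechanism (this paper) | Yes | None | Asymptotically optimal at almost every $J$ |

*Table 1: SD-truthful mechanisms. "Rounded" refers to the partition rounding of [18].*

Our incentive guarantee is exact for every $n$. Our sensitivity guarantee is asymptotic, and we make no claim to outperform EA on small batches.

## 2 Related Work

Peer prediction originates with Miller et al. [13], who also suggested lotteries to handle risk aversion. We work in the multi-task setting of [5, 16]. Kong and Schoenebeck [12] score agents by plug-in estimates of information measures, which is truthful only in the limit. Kong's determinant (DMI) and volume mechanisms [9, 10] are exactly truthful in expectation, and Frongillo [6] shows that DMI withstands joint deviations. Aznag et al. [2] study the variance of DMI estimators, and Kong [11] shows that a squared determinant factor is unavoidable in detail-free mechanisms. Chen et al. [3] obtain SD-truthfulness for rankings under an order-consistency assumption. None of these works proves optimal sensitivity.

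We borrow several ideas. That independent noise can turn a gap in means into stochastic dominance is due to Pomatto et al. [15] and Tarsney [17]; see also Mu et al. [14]. Our gates are built from Kong's determinant score, and identity (1) below is a case of Frongillo's permutation expansion. The upper bound uses the Hájek projection [7]. Lemma 6.6 is a monotone analogue of Alberti's theorem [1] that a gradient can be prescribed outside a set of small measure.

## 3 Model

We use the model of [18]. Alice and Bob answer $n$ questions. Their signal pairs $(X_i,Y_i)$ are i.i.d. from a distribution $J$ on $\Sigma\times\Sigma$, where $\Sigma=\{0,\dots,c-1\}$ and $c\ge2$. Let $\mathcal J$ be the simplex of such matrices. Write $p_{ay}=\Pr(Y_i=y\mid X_i=a)$, let $M$ be the product of the marginals of $J$, and let $\Delta=J-M$.

We call $J$ *regular* if its entries are positive and $\det J\ne0$. The set $\mathcal R$ of regular structures has full Lebesgue measure in $\mathcal J$. For $c=2$, it consists of all correlated structures with full support.

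A mechanism maps the two report vectors to a random score $S$ of finite variance. It is *detail-free* if it does not depend on $J$. Bob reports truthfully. A *per-question strategy* of Alice is a row-stochastic matrix $\theta$. It turns $J$ into the *garbling* $\theta^\top J$. A vector $r\in\Sigma^n$ is a *relabeling* of $x\in\Sigma^n$ if, for some permutation $\sigma$, $r_i=\sigma(x_i)$ for all $i$.

### 3.1 Truthful Guarantees

**Definition 3.1 ([18]).** A mechanism is *truthful at $J$* if truth-telling maximizes $\mathbb E S$ among per-question strategies. It is *SD-truthful at $J$* if truth-telling maximizes $\Pr(S\ge t)$ among them for every $t$.

We prove a stronger property, in which Alice may see all her signals before reporting.

**Definition 3.2.** A mechanism is *jointly SD-truthful at $p$* if, for all $x,r\in\Sigma^n$ and $t\in\mathbb R$,
$$\Pr(S(x,Y)\ge t)\ \ge\ \Pr(S(r,Y)\ge t),$$
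where the $Y_i$ are drawn independently from the rows $p_{x_i}$. It is *universally SD-truthful* if this holds for every row-stochastic $p$.

A per-question strategy of Bob only changes $p$. Universal SD-truthfulness therefore also makes honesty optimal against any such strategy.

### 3.2 Sensitivity

At effort $e\in(0,1]$, the signals follow $J_e=M+e\Delta$ and Alice reports truthfully. Let $S(e)$ be her score.

**Definition 3.3 ([18]).** The *sensitivity* is $\delta(J,e)=\frac{d}{de}\mathbb E S(e)\big/\operatorname{std}S(e)$, taken to be $0$ for a constant score. We write $\delta(J)=\delta(J,1)$.

We have $\delta(J,e)=\delta(J_e)/e$ and $\det J_e=e^{c-1}\det J$. It therefore suffices to treat $e=1$. At effort $e$, the benchmark is the class of mechanisms truthful at $J_e$.

## 4 Prior Mechanisms and the Optimal Sensitivity

### 4.1 The Benchmark

Let $J$ be positive. A matrix $s$ is *proper at $J$* if
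$$\sum_y p_{ay}(s_{ay}-s_{a'y})\ge0\qquad\text{for all }a\ne a'.$$
It is *strictly proper* if all these inequalities are strict. Define
$$\rho_J(s)=\frac{\langle s,\Delta\rangle}{\operatorname{std}_J(s)},\qquad \kappa(J)=\max_{s\text{ proper, nonconstant}}\rho_J(s),\qquad I(J)=\sum_{a,y}\frac{\Delta_{ay}^2}{J_{ay}}.$$

Normalizing $s$ to have sum zero and norm one shows, by compactness, that the maximum exists and that $\kappa$ is upper semicontinuous. A strictly proper $s$ has $\rho_J(s)>0$, because $M$ is the garbling in which Alice reports from her prior. If $p$ has distinct rows, then $s_{ay}=\log p_{ay}$ is strictly proper, so $\kappa(J)>0$.

**Proposition 4.1.** *Let $J$ be positive. Every mechanism has $\delta(J)\le\sqrt{nI(J)}$. Every mechanism that is truthful at $J$ has $\delta(J)\le\sqrt n\,\kappa(J)$.*

The first inequality is the Cramér–Rao bound. Omitted proofs are in the appendix.

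### 4.2 Enforced Agreement (EA)

For binary signals, EA flips a random minimal set of Alice's reports to meet a fixed quota and then counts agreements with Bob. Let $v_a=J_{a0}J_{a1}/(J_{a0}+J_{a1})$.

**Proposition 4.2.** *For $c=2$, every regular $J$ and every quota,*
$$\delta^{EA}(J)\le\frac{2\sqrt{v_0v_1}}{v_0+v_1}\,\sqrt{nI(J)}.$$

The factor is below one unless $v_0=v_1$. For small $\varepsilon$, the structure with $J_{01}=J_{10}=\varepsilon^2$ and $J_{11}=\varepsilon^3$ is symmetric and self-predicting, and its factor is $O(\sqrt\varepsilon)$.

### 4.3 Rounded DMI

For $u\in\Sigma^c$, let $\operatorname{sgn}(u)$ be the sign of $u$ if $u$ is a permutation, and $0$ otherwise. A *pair* consists of two disjoint ordered $c$-tuples $T,T'$ of questions. Given reports $r$ and $Y$, its *sign* is a random $Z\in\{\pm1\}$ with mean
$$\operatorname{sgn}(r_T)\operatorname{sgn}(Y_T)\operatorname{sgn}(r_{T'})\operatorname{sgn}(Y_{T'}).$$
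Given Alice's signals $x$, the Leibniz formula yields $\mathbb E\operatorname{sgn}(Y_T)=\operatorname{sgn}(x_T)\det p$. With $D=(\det p)^2\le 1$, we get
$$\mathbb E[Z\mid x]=D\operatorname{sgn}(r_T)\operatorname{sgn}(x_T)\operatorname{sgn}(r_{T'})\operatorname{sgn}(x_{T'}).\tag{1}$$

Truth-telling maximizes (1), so the sum of the signs of $\lfloor n/2c\rfloor$ disjoint pairs is universally SD-truthful. This is the partition rounding of DMI. Under truth-telling each sign has unconditional mean $\mu=(c!\det J)^2\le(c!/c^c)^2$, and the sensitivity is
$$\sqrt{\lfloor n/2c\rfloor}\;\frac{2(c-1)\mu}{\sqrt{1-\mu^2}}=e^{-\Omega(c)}\sqrt n.$$
By comparison, the agreement score shows that $\kappa>1/2$ near $J_{ay}=\frac{\mathbf 1[a=y]}{2c}+\frac1{2c^2}$, for every $c$.

## 5 A Noise Reduction for Known Information Structures

Rounding adds noise to every question. A single noise term is enough, because it can be reused each time one false report is corrected.

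**Proposition 5.1.** *Let $s$ have entries in $[0,1]$, with $\sum_y p_{ay}(s_{ay}-s_{a'y})\ge\gamma>0$ for all $a\neq a'$. Let $\xi$ be independent noise with density $\frac\gamma2e^{-\gamma|z|}$. Then $S=\sum_i s_{r_iY_i}+\xi$ is jointly SD-truthful at $p$, and*
$$\delta(J)=\frac{n\langle s,\Delta\rangle}{\sqrt{n\operatorname{Var}_J(s)+2/\gamma^2}}.$$

*Proof.* Correct one false report, conditioning on the other summands. Let $\phi(u)$ be the probability that $S\ge t$ when the affected summand equals $u$. For some $\lambda>0$ we have $\lambda\le\phi'\le\lambda e^\gamma$ on $[0,1]$.

Let $\mu$ and $\mu'$ be the means of this summand under the true and the false report. Then $\mu'\le\mu-\gamma\le e^{-\gamma}\mu$. The correction thus raises $\Pr(S\ge t)$ by at least $\lambda(\mu-e^\gamma\mu')\ge0$. The formula for $\delta$ follows from $\operatorname{Var}\xi=2/\gamma^2$. ∎

Suppose that $J$ is positive and $p$ has distinct rows. Add $n^{-1/4}\log p$ to a maximizer in the definition of $\kappa(J)$ and rescale to $[0,1]$. Then $\gamma=\Omega(n^{-1/4})$, so $\delta(J)=(1-o(1))\sqrt n\,\kappa(J)$.

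## 6 The Gated Mechanism

**Theorem 6.1 (Main theorem).** *For every $c\ge2$ there are detail-free mechanisms $\mathcal M_n$, $n\ge1$, with sensitivities $\delta_n$, such that:*

1. *every $\mathcal M_n$ is universally SD-truthful;*
2. *$\delta_n(J)=\Theta(\sqrt n)$ for every regular $J$;*
3. *$\delta_n(J)/\sqrt n\to\kappa(J)$ for almost every $J$;*
4. *if $c=2$, then $\delta_n(J)/\sqrt n\to\kappa(J)=\sqrt{I(J)}$ for every regular $J$.*

Section 5 needs a known score matrix and a positive margin $\gamma$. We replace the matrix by the gradient of an information measure $F$, evaluated at the empirical distribution. The margin then vanishes as $J$ becomes singular. To cover that region, we spend a vanishing fraction of the questions on hidden *gates*.

### 6.1 The Mechanism

For a row-stochastic $\theta$, let
$$\beta(\theta)=\max_{a\ne a',\,v}\theta_{av}\theta_{a'v}.$$
This measures how much $\theta$ confuses two signals.

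**Definition 6.2.** A function $F$ on $\mathcal J$ is *admissible* if it extends smoothly to a neighborhood of $\mathcal J$ and, for some $\gamma>0$,
$$F(J)-F(\theta^\top J)\ge\gamma\,\beta(\theta)(\det J)^2\qquad\text{for all }J,\theta.$$

Applying this to a permutation and its inverse shows that $F$ is invariant under row permutations. After an increasing affine change, we assume $1\le F\le2$. Set
$$\ell=\lceil\ln n\rceil,\quad m=\ell^4,\quad q=\ell^3,\quad k=2\lfloor n/\ell^5\rfloor,\quad N=n-2cmk,\quad b=n^{-2/3}.$$
Let $\pi$ be the probability that $m$ independent fair signs sum to at least $q$, and let $\omega=\pi/(1-\pi)$. The noise density is
$$h(z)=\frac3{2b}\left(1+\frac{|z|}b\right)^{-4},$$
which has mean $0$ and variance $b^2$.

After receiving the reports, the **gated mechanism for $F$** proceeds as follows.

1. Assign the questions to $n$ positions uniformly at random. The positions form $k$ *gates* of $m$ pairs each, together with $N$ *scoring* positions.
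2. Draw the sign of each pair independently, as in Section 4.3. A gate *passes* if its signs sum to at least $q$. Let $W$ be the product over gates of $1$ for a pass and $-\omega$ for a failure.
3. Let $V=F(\hat J)$, where $\hat J$ is the empirical distribution of $(r_i,Y_i)$ on the scoring positions.
4. Draw $S$ from the density $z\mapsto(1-W)h(z)+W\,h(z-V)$.

The weight $W$ may be negative, so we check that step 4 is valid. We have
$$h(z+u)\le(1+|u|/b)^4\,h(z).\tag{2}$$
For large $n$, this gives $h(z-V)\le n^3h(z)$, while Hoeffding's inequality gives $\omega\le2e^{-\ell^2/2}\le n^{-3}$. Since $W\in[-\omega,1]$, the density is nonnegative.

### 6.2 Truthfulness and Sensitivity

**Theorem 6.3.** *For every admissible $F$ there is $n_0$ such that the gated mechanism is universally SD-truthful for all $n\ge n_0$. The inequality in Definition 3.2 is strict for every $t$ if $\det p\ne0$, each signal occurs at least $2k$ times in $x$, and $r$ is not a relabeling of $x$.*

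The proof has two cases. If $p$ is far from singular and no signal is rare, then $F$ has a margin and the noise acts as in Section 5. Otherwise, telling $L$ lies can multiply the contribution of the scoring positions by at most $\exp(O(Ln^{-1/3}))$. The same lies multiply the contribution of the gates by at most $\exp(-\Omega(L/\ell^9))$, which outweighs the gain. The weight $-\omega$ gives an uninformative gate mean exactly zero. This keeps the comparison valid arbitrarily close to singularity.

At a regular $J$, all gates pass with overwhelming probability. The score is then $F(\hat J)$ plus negligible noise.

**Proposition 6.4.** *For admissible $F$ and regular $J$, the matrix $\nabla F(J)$ is strictly proper at $J$. The gated mechanism satisfies $\delta(J)/\sqrt n\to\rho_J(\nabla F(J))$, uniformly on compact subsets of $\mathcal R$.*

### 6.3 The Optimal Information Measure

For two signals, the best choice is essentially the odds ratio.

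**Lemma 6.5.** *For $c=2$ there are admissible $F_1,F_2,\dots$ with $\rho_J(\nabla F_j(J))\to\sqrt{I(J)}$ for every regular $J$.*

For more signals, we use nearly optimal linear scores on small cells and join the cells by monotone steps.

**Lemma 6.6.** *There is a function $\kappa_0>0$ on $\mathcal R$ with the following property. For every compact $\mathcal K\subset\mathcal R$ and $\varepsilon\in(0,\frac12)$, some admissible $F$ satisfies*

- *$\rho_J(\nabla F(J))\ge\kappa_0(J)$ on all of $\mathcal K$;*
- *$\rho_J(\nabla F(J))\ge(1-2\varepsilon)\kappa(J)$ on $\mathcal K$ outside a set of measure at most $\varepsilon$.*

*Proof of Theorem 6.1.* Take compact sets $\mathcal K_j$ increasing to $\mathcal R$. For $c=2$, take $F_j$ from Lemma 6.5. For $c\ge3$, take $F_j$ from Lemma 6.6 with $\mathcal K_j$ and $\varepsilon=2^{-j-1}$.

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_j$, Theorem 6.3 applies to $F_j$ and the error in Proposition 6.4 is at most $1/j$ on $\mathcal K_j$. For $n_j\le n<n_{j+1}$, let $\mathcal M_n$ be the gated mechanism for $F_j$. For $n<n_1$, use rounded DMI. This gives part 1.

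By Borel–Cantelli, almost every $J$ lies in only finitely many of the exceptional sets of Lemma 6.6. The two lemmas therefore give the lower bounds in parts 2–4. Proposition 4.1 gives the upper bounds. For $c=2$ it also forces $\kappa\ge\sqrt I$, and Cauchy–Schwarz gives $\kappa\le\sqrt I$. ∎

**Remark 6.7.** For $c\ge3$, some exceptional set in part 3 is unavoidable. Kong [11, Theorem B] proves that a polynomial on $\mathcal J$ that does not increase under garbling and vanishes at independence is a multiple of $(\det J)^2$. If a mechanism is truthful at every $J$, its expected score minus that of a constant report is such a polynomial. Its sensitivity is therefore zero at every singular $J$, although $\kappa(J)>0$ whenever $J$ is positive and $p$ has distinct rows.

## 7 Conclusion and Future Work

At almost every information structure, a designer can have SD-truthfulness, robustness to joint deviations and a detail-free mechanism, with no asymptotic loss of sensitivity.

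Our construction needs very large $n$ before it becomes sensitive, and Theorem 6.1 gives no convergence rate. A practical version would be valuable. For $c\ge3$, we do not know whether one detail-free mechanism can be optimal at every regular structure. The question of incentives in tournaments, raised in [18], is not addressed here.

## Appendix A: Additional Proofs

Besides Hoeffding's tail inequality, we use two classical facts.

- **Darroch [4].** A sum of independent Bernoulli variables is unimodal, and each mode is within $1$ of the mean.
- **Hoeffding [8, Theorem 4].** If $K$ counts the successes in $j$ draws without replacement from a population with success fraction $w$, then $\mathbb E z^K\le(1-w(1-z))^j$ for $z>0$. In particular, Hoeffding's tail inequality applies to $K$.

Norms of matrices are entrywise $\ell_1$ norms.

### A.1 The Benchmark and EA

*Proof of Proposition 4.1.* Let $s^i_{ay}=\mathbb E[S\mid X_i=a,Y_i=y]-\mathbb ES$ and $s=\sum_is^i$. By the product rule, the derivative of $\mathbb E_JS$ in any direction $A$ with zero sum is $\langle s,A\rangle$.

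The variable $\sum_i s^i_{X_iY_i}$ is the orthogonal projection of $S-\mathbb ES$ onto sums of single-question functions. Hence
$$\operatorname{Var}S\ge\sum_i\operatorname{Var}_J(s^i)\ge\operatorname{Var}_J(s)/n.$$
If $\langle s,\Delta\rangle\le0$, both claims are trivial, since $\kappa\geq0$ (take a score depending only on $y$). Otherwise $\delta(J)\le\sqrt n\rho_J(s)$. We have $\langle s,\Delta\rangle=\operatorname{Cov}_J(s,\Delta/J)$, with entrywise division, so $\rho_J(s)\le\sqrt{I(J)}$.

If the mechanism is truthful at $J$, consider the strategy that reports $a'$ on signal $a$ with probability $\varepsilon$ and is otherwise honest. Differentiating at $\varepsilon=0$ shows that $s$ is proper. Thus $\rho_J(s)\le\kappa(J)$. ∎

*Proof of Proposition 4.2.* The joint law of $X$ and the enforced reports does not depend on $e$. Given these, the agreement indicators are independent. When $X_i=a$, the $i$th indicator has variance $p_{a0}p_{a1}$, and its mean has derivative $\pm\det J/\Pr(X_i=a)$.

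The number of agreements therefore has variance at least $n(v_0+v_1)$, and its mean has derivative at most $2n|\det J|$. The claim follows from $I(J)=(\det J)^2(1/v_0+1/v_1)$. ∎

### A.2 Distance from a Relabeling

**Lemma A.1.** *For every row-stochastic $\theta$, we have $|\det\theta|\le1-\beta(\theta)$. Moreover, some permutation $\sigma$ satisfies $\theta_{a\sigma(a)}\ge1-c^2\beta(\theta)$ for all $a$.*

*Proof.* The permanent of $\theta$ bounds $|\det\theta|$. It equals the probability that independent draws from the rows are all distinct, which is at most $1-\beta$.

Let $\sigma(a)$ maximize row $a$, so $\theta_{a\sigma(a)}\ge1/c$. If $\sigma$ is not injective, then $\beta\ge c^{-2}$ and any permutation works. Otherwise each $v\ne\sigma(a)$ equals $\sigma(a')$ for some $a'\ne a$, so $\theta_{av}\le c\beta$. Sum over these $v$. ∎

Two consequences follow. First, $(\det J)^2$ is admissible with $\gamma=1$.

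Second, consider $n'$ questions on which every signal occurs. Their *empirical strategy* $\theta$ records the fraction $\theta_{av}$ of questions with signal $a$ that are reported as $v$. If $L$ is the Hamming distance on these questions from $r$ to the nearest relabeling of $x$, then
$$\beta(\theta)\ge L/(c^2n').\tag{3}$$

### A.3 SD-Truthfulness of the Gated Mechanism

Fix $p,x,r,t$. Throughout this subsection $n$ is large. The threshold for $n$ and all implied constants depend only on $c$ and $F$. Note that $N=(1-O(1/\ell))n$.

Step 4 of the mechanism gives
$$\Pr(S\ge t\mid W,V)=\int_t^\infty h+W\int_0^Vh(t-u)\,du.$$
Let $\phi(v)$ be $\int_0^vh(t-u)\,du$ divided by $\min_{u\in[0,2]}h(t-u)$. For $v,v'\in[1,2]$, inequality (2) gives
$$1\le\phi'(v)\le n^3,\qquad \phi'(v')\le e^{4|v-v'|/b}\phi'(v),\qquad \frac{\phi'(v)}{\phi(v)}\le\frac{16}b,\tag{4}$$
and $0<\phi(v)\le2n^3$. The last bound in (4) uses $\phi(v)\ge\int_{v-b}^v\phi'\ge b\phi'(v)/16$.

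Given the assignment of questions to positions, the gates and $V$ are mutually independent. Let $\Gamma(r)$ and $H(r)$ be the conditional expectations of $W$ and $\phi(V)$ under report $r$. We must show that
$$\mathbb E[\Gamma(r)H(r)]\le\mathbb E[\Gamma(x)H(x)],\tag{5}$$
where the expectation is over the assignment.

**The gates.** A gate whose signs have mean vector $\mu$ contributes to $\Gamma$ the factor
$$g(\mu)=\frac{\Pr(\text{pass})-\pi}{1-\pi}.$$
Let $u_i$ be this factor when $i$ of the means equal $D$ and the others are zero.

**Lemma A.2.**

(a) *We have $0=u_0\le u_1\le\dots\le u_m\le1$. If $\mu\in\{0,\pm D\}^m$ has $i$ nonzero entries, then $|g(\mu)|\le u_i$.*

(b) *If $1\le i\le m$ and $iD\le q/2$, then $u_{i-1}\le(1-1/m)u_i$.*

(c) *We have $u_1\ge De^{-O(\ell^2)}$.*

*Proof.* (a) The function $g$ is nondecreasing in each coordinate. Let $u_i^-$ be its value when $i$ means equal $-D$ and the others are zero. It remains to show $u_i+u_i^-\ge0$. By symmetry, this says that $\Pr(|\sum Z|\ge q)\ge2\pi$ when $i$ signs have mean $D$ and the others are fair.

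A sign of mean $D$ is forced to $+1$ with probability $D$ and is fair otherwise. Condition on $j$ signs being forced, and let $R$ be the sum of the others. Since $R$ is symmetric and unimodal on its lattice, $\Pr(|w+R|\ge q)$ is nondecreasing in $|w|$ over integers $w$ of a fixed parity. Its value at $w=j$ is thus at least its average when $w$ is a sum of $j$ fair signs. That average is $2\pi$.

(b) A gate passes when at least $q^*=\lceil(m+q)/2\rceil$ signs are positive. For $2\le j\le i$,
$$u_j-2u_{j-1}+u_{j-2}=\frac{D^2}{4(1-\pi)}\big[\Pr(B=q^*-2)-\Pr(B=q^*-1)\big].$$
Here $B$ counts the positive signs among $m-2$ signs, of which $j-2$ have mean $D$ and the rest are fair. Since $\mathbb EB\le m/2+q/4\le q^*-3$, Darroch's theorem makes the bracket nonnegative. So $u_0,\dots,u_i$ is convex, and $u_{i-1}\le(1-1/i)u_i$.

(c) We have $u_1\ge\frac D2\Pr(\operatorname{Bin}(m-1,\frac12)=q^*-1)$. By Stirling's formula, this probability is at least $e^{-O(q^2/m)}/m=e^{-O(\ell^2)}$. ∎

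Call a pair *active* if $x$ is injective on each of its two tuples. By (1), an inactive pair has mean zero under every report. An active pair has mean $D$ under $x$ and mean in $\{0,\pm D\}$ under $r$. Lemma A.2(a) gives, for every assignment,
$$|\Gamma(r)|\le\Gamma(x)\le1.\tag{6}$$

**The scoring positions.** Let $\nu$ be the empirical distribution of $x$ on the scoring positions, and let $P=\operatorname{diag}(\nu)\,p$.

**Lemma A.3.** *Suppose $(\det P)^2\ge n^{-1/20}$. If $r$ is a relabeling of $x$ on the scoring positions, then $H(r)=H(x)$. Otherwise $H(x)-H(r)\ge n^{-2}$.*

*Proof.* The first claim follows from the invariance of $F$. For the second, relabel $r$ so that the set $\Lambda$ of scoring questions with $r_i\ne x_i$ has the least possible size $L\ge1$. Put $\lambda=L/N$.

Let $\hat J$ and $\hat J-U$ be the empirical distributions under $x$ and $r$, using the same $Y$. Then $U$ is a sum of $L$ independent terms of norm at most $2/N$. Also $\mathbb E\hat J=P$ and $P-\mathbb EU=\theta^\top P$, where $\theta$ is the empirical strategy on the scoring positions. Admissibility and (3) give
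$$F(P)-F(P-\mathbb EU)\ge\eta\lambda,\qquad\text{where }\eta=\gamma n^{-1/20}/c^2.\tag{7}$$
The event $\mathcal E=\{\|\hat J-P\|\le n^{-1/3}\}$ fails with probability $e^{-\Omega(n^{1/3})}$.

*Suppose $L>n^{1/4}$.* Except with probability $e^{-\Omega(n^{1/12})}$, both $\mathcal E$ and $\|U-\mathbb EU\|\le n^{-1/12}\lambda$ hold. Since $\nabla F$ is bounded and Lipschitz, we then have
$$F(\hat J)-F(\hat J-U)=\int_0^1\langle\nabla F(\hat J-wU),U\rangle\,dw=F(P)-F(P-\mathbb EU)+O(n^{-1/12}\lambda).$$
By (7), this is at least $\eta\lambda/2$. By (4),
$$H(x)-H(r)\ge\eta\lambda/4-2n^3e^{-\Omega(n^{1/12})}\ge n^{-2}.$$

*Suppose $L\le n^{1/4}$.* Let $V_0$ be the value of $F(\hat J)$ after replacing $Y_i$ by $0$ for all $i\in\Lambda$. It is independent of $U$, and it is within $O(\lambda)$ of both $F(\hat J)$ and $F(\hat J-U)$. Since $\lambda/b=O(n^{-1/12})$, the mean value theorem and (4) give, on $\mathcal E$,
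$$\phi(F(\hat J))-\phi(F(\hat J-U))=\phi'(V_0)\big(\langle\nabla F(P),U\rangle+O(n^{-1/12}\lambda)\big).$$
Off $\mathcal E$, both the left side and $\phi'(V_0)\langle\nabla F(P),U\rangle$ are $O(n^3)$. By (7) and Taylor's theorem, $\langle\nabla F(P),\mathbb EU\rangle\ge\eta\lambda-O(\lambda^2)$. Taking expectations and using independence,
$$H(x)-H(r)\ge\mathbb E[\phi'(V_0)]\,\eta\lambda/2-O(n^3)e^{-\Omega(n^{1/3})}\ge n^{-2}.\qquad∎$$

*Proof of Theorem 6.3.* If $D=0$, both sides of (5) vanish. If $r$ is a relabeling of $x$, the two scores have the same law. Assume neither holds. Let $n_*$ be the least number of occurrences in $x$ of a signal of $\Sigma$.

**Case 1: $Dn_*>kq/4$.** Both $D$ and $n_*/n$ are then $\Omega(\ell^{-2})$. Call an assignment *good* if, for each signal, at least half of its questions are in scoring positions. The gates occupy at most a quarter of the positions, so
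$$\Pr(\text{not good})\le ce^{-n_*/8}\le ce^{-k\ell^3/32}.$$
A good assignment has $(\det P)^2\ge D(n_*/2n)^{2c}\ge n^{-1/20}$. By (6),
$$\Gamma(x)H(x)-\Gamma(r)H(r)\ge\Gamma(x)\,(H(x)-H(r)).$$
The right side is always at least $-2n^3$. By Lemma A.3, it is nonnegative on good assignments.

We now find a gain that outweighs the bad assignments. Since $r$ is not a relabeling, there are questions $i,i'$ for which exactly one of $x_i=x_{i'}$ and $r_i=r_{i'}$ holds. Prescribe scoring positions for these two. Prescribe positions for $2ck$ other questions so that the first pair of every gate is active. This is possible because $n_*\ge2k+2$.

The prescription is met with probability at least $n^{-2ck-2}$. Hence, with probability at least $e^{-O(k\ell)}$, it is met and the assignment is good. In that event, $\Gamma(x)\ge u_1^k\ge e^{-O(k\ell^2)}$ and $H(x)-H(r)\ge n^{-2}$. The right side of (5) therefore exceeds the left by at least
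$$e^{-O(k\ell^2)}-2cn^3e^{-k\ell^3/32}>0.$$

**Case 2: $Dn_*\le kq/4$.** Condition on Alice's true signal in every position. This fixes the active pairs, $\Gamma(x)$ and $H(x)$. The questions with signal $a$ are still assigned uniformly to the positions with signal $a$, independently for different $a$.

If $\Gamma(x)=0$, then $\Gamma(r)=0$ by (6). So assume $\Gamma(x)>0$, which implies that every gate has an active pair. There are at most $n_*$ active pairs in total. Thus at least $k/2$ gates have a number $i$ of active pairs with $iD\le q/2$.

In each of $k/2$ such gates, mark one tuple of one active pair. Let $B$ count the marked tuples on which $r$ is not injective. Each of these makes the mean of its pair zero. Lemma A.2(a) and (b) give
$$|\Gamma(r)|\le(1-1/m)^B\,\Gamma(x).$$

Let $\theta$ be the empirical strategy on all $n$ questions, and write $\beta(\theta)=\theta_{av}\theta_{a'v}$ with $a\ne a'$. Let $L\ge1$ be the distance from $r$ to the nearest relabeling of $x$. Every marked tuple has one position with signal $a$ and one with signal $a'$. It counts toward $B$ if both carry the report $v$.

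Let $K$ count the marked tuples whose $a$-position carries $v$. Apply Hoeffding's comparison first to the $a'$-positions of these $K$ tuples, and then to $K$ itself. Together with (3), this gives
$$\mathbb E(1-1/m)^B\le\mathbb E(1-\theta_{a'v}/m)^K\le(1-\beta(\theta)/m)^{k/2}\le e^{-\Omega(L/\ell^9)}.$$

On the other hand, $F$ is invariant and Lipschitz, so replacing $x$ by $r$ changes $V$ by $O(L/n)$. The last bound in (4) gives $H(r)\le e^{O(Ln^{-1/3})}H(x)$ for every assignment. Conditionally, therefore,
$$\mathbb E[\Gamma(r)H(r)]\le e^{O(Ln^{-1/3})-\Omega(L/\ell^9)}\,\Gamma(x)H(x)<\Gamma(x)H(x).$$
Averaging proves (5). If $n_*\ge2k$, then $\Gamma(x)>0$ with positive probability, so (5) is strict. ∎

### A.4 Sensitivity of the Gated Mechanism

*Proof of Proposition 6.4.* Let $s=\nabla F(J)$. It is determined up to an additive constant, which does not affect properness or $\rho_J$. The strategy that reports $a'$ on signal $a$ with probability $\varepsilon$, and is otherwise honest, has $\beta=\varepsilon$. Differentiating Definition 6.2 at $\varepsilon=0$ shows that $s$ is strictly proper. In particular, $\operatorname{Var}_J(s)>0$.

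The following estimates are uniform on compact subsets of $\mathcal R$. Under truth-telling, the signs are i.i.d. with mean $(c!\det J)^2=\Omega(1)$. Since $q=o(m)$, we have $\Pr(W\ne1)\le ke^{-\Omega(\ell^4)}$, which decays faster than any power of $n$. Taylor's theorem gives
$$V=F(J)+\langle s,\hat J-J\rangle+R,\qquad \mathbb ER^2=O(n^{-2}).$$
Since $\mathbb ES=\mathbb E[WV]$ and $\mathbb ES^2=b^2+\mathbb E[WV^2]$, it follows that
$$\operatorname{Var}S=\frac{\operatorname{Var}_J(s)+o(1)}n.$$

Let $\Xi=\sum_{i=1}^n\Delta_{X_iY_i}/J_{X_iY_i}$, which has mean zero and variance $O(n)$. Differentiating the likelihood and applying Cauchy–Schwarz to the error terms,
$$\frac d{de}\mathbb ES(e)\Big|_{e=1}=\mathbb E[WV\Xi]=\mathbb E[\langle s,\hat J-J\rangle\,\Xi]+O(n^{-1/2})=\langle s,\Delta\rangle+O(n^{-1/2}).\qquad∎$$

### A.5 The Optimal Information Measure

*Proof of Lemma 6.5.* Let $\operatorname{per}J=J_{00}J_{11}+J_{01}J_{10}$, and define
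$$F_j(J)=\left(\frac{\det J}{\operatorname{per}J+1/j}\right)^2+\frac{(\det J)^2}j.$$
For positive $J$, let $\vartheta=\log\frac{J_{00}J_{11}}{J_{01}J_{10}}$. Let $Q=\det J/\operatorname{per}J=\tanh(\vartheta/2)$ be Yule's coefficient.

A garbling of a positive $J$ either has a zero row, or has row odds lying between the two row odds $J_{a0}/J_{a1}$ of $J$. In the latter case, neither $|Q|$ nor $|\det J|$ increases. The first term of $F_j$ equals $\big(1/|Q|+1/(j|\det J|)\big)^{-2}$, or zero at singular matrices. So it does not increase under garbling. By continuity, this holds on all of $\mathcal J$. The second term then makes $F_j$ admissible.

On $\mathcal R$ we have $\nabla F_j\to\nabla(Q^2)$. Also $\Delta_{ay}=(-1)^{a+y}\det J$ and $\partial\vartheta/\partial J_{ay}=(-1)^{a+y}/J_{ay}$. Hence $\nabla(Q^2)$ is a positive multiple of $\Delta/J$, and $\rho_J(\Delta/J)=\sqrt{I(J)}$. ∎

*Proof of Lemma 6.6.*

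**Step 1: admissible coordinates.** Let $A_1(J),\dots,A_d(J)$ be the coefficients of $\prod_a(z-\sum_yJ_{ay}w_y)$ as a polynomial in $z$ and $w$, and let $A_0=0$. These polynomials in $J$ are invariant under row permutations. By unique factorization, they determine $J$ up to such a permutation.

Write $J'=\theta^\top J$. By invariance and Lemma A.1, $|A_i(J)-A_i(J')|\le C\beta(\theta)$ for a constant $C$. Put $G_i=(1+\alpha A_i)\det^2$. For small $\alpha>0$,
$$\begin{aligned}G_i(J)-G_i(J')&=(1+\alpha A_i(J'))\big((\det J)^2-(\det J')^2\big)+\alpha(\det J)^2\big(A_i(J)-A_i(J')\big)\\&\ge(\tfrac12-\alpha C)\,\beta(\theta)(\det J)^2.\end{aligned}$$
Fix $\alpha$ so that every $G_i$ is admissible. The values $G_0(J),\dots,G_d(J)$ determine a nonsingular $J$ up to a row permutation. Define
$$\kappa_0(J)=\min\Big\{\kappa(J)/2,\ \min_i\rho_J(\nabla G_i(J))\Big\}.$$
This is positive on $\mathcal R$ by Proposition 6.4.

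**Step 2: local scores.** Let $J^*\in\mathcal K$. Adding a small multiple of $\log p$ to a maximizer and rescaling gives a strictly proper $s$ with entries in $[0,1]$ and $\rho_{J^*}(s)>(1-\varepsilon)\kappa(J^*)$. Since $\kappa$ is upper semicontinuous, both properties persist on an open ball in $\mathcal R$ around $J^*$.

Shrink the ball until its row-permuted copies are disjoint, and call their union $O(J^*)$. Extend $J\mapsto\langle s,J\rangle$ from the ball to a permutation-invariant function $f_{J^*}$ on $O(J^*)$. Then $0\le f_{J^*}\le1$, and
$$\rho_J(\nabla f_{J^*}(J))>(1-\varepsilon)\kappa(J)\qquad\text{on }O(J^*).$$
If $J$ and a garbling $J'$ both lie in $O(J^*)$, then $f_{J^*}(J')\le f_{J^*}(J)$. To see this, permute both into the ball, where the second is still a garbling of the first, and use properness.

**Step 3: cells.** For $\zeta>0$, partition $\mathcal J$ into finitely many cells according to the integers $\lfloor G_i/\zeta\rfloor$. We claim that, for small $\zeta$, every cell meeting $\mathcal K$ lies inside some $O(J^*)$.

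Otherwise there are cells with $\zeta\to0$ that contain points converging to some $J^*\in\mathcal K$ and also points outside $O(J^*)$. A limit of the latter points lies outside $O(J^*)$ and has the same $G$-values as $J^*$. This contradicts Step 1.

Fix such a $\zeta$. On each cell meeting $\mathcal K$, let $f$ be one corresponding $f_{J^*}$. On all other cells, let $f=0$.

**Step 4: gluing.** For small $\xi>0$, choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near $\zeta\mathbb Z$ and equals $1$ at distance at least $\xi$ from it. Choose a smooth $\psi$ with $\psi'\ge|\chi'|$, and with $\psi'=0$ at distance at least $2\xi$ from $\zeta\mathbb Z$. For $\eta>0$, put
$$\Pi=\prod_i\chi(G_i),\qquad F=f\,\Pi+\sum_i\psi(G_i)+\eta\,G_0.$$
The product $\Pi$ vanishes near every point where the cell changes. So $F$ is locally the restriction of a smooth function, and a partition of unity gives a smooth extension.

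Let $J'$ be a garbling of $J$, and let $\Psi=\sum_i[\psi(G_i(J))-\psi(G_i(J'))]$. The $i$th term of $\Psi$ is at least the total variation of $\chi$ on $[G_i(J'),G_i(J)]$.

- If $J$ and $J'$ lie in the same cell, then $f(J')\le f(J)$. Hence $(f\Pi)(J')-(f\Pi)(J)\le|\Pi(J')-\Pi(J)|\le\Psi$.
- Otherwise, some interval $[G_i(J'),G_i(J)]$ contains a zero of $\chi$. Hence $(f\Pi)(J')\le\chi(G_i(J'))\le\Psi$.

In both cases $F-\eta G_0$ does not increase. Since $G_0=\det^2$ is admissible, so is $F$.

**Step 5: gradients.** We have
$$\nabla F=\Pi\,\nabla f+\sum_ia_i\nabla G_i,$$
where the first term is read as zero when $\Pi=0$. Since $\psi'\ge|\chi'|$, all $a_i\ge0$, and $a_0\geq\eta$. At $J\in\mathcal K$, each gradient that appears has $\rho_J\ge\kappa_0(J)>0$. The numerator of $\rho_J$ is linear and its denominator is subadditive, so $\rho_J(\nabla F)\ge\kappa_0(J)$.

Let $\mathcal K'$ be the compact set of $J\in\mathcal K$ at which every $G_i(J)$ has distance at least $2\xi$ from $\zeta\mathbb Z$. Each $G_i$ is a nonconstant polynomial on $\mathcal J$, so its level sets are null. Hence $\mathcal K\setminus\mathcal K'$ has measure at most $\varepsilon$ once $\xi$ is small.

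On $\mathcal K'$ we have $\nabla F=\nabla f+\eta\nabla G_0$, where $\nabla f$ is continuous and $\rho_J(\nabla f)>0$. By compactness, for small $\eta$,
$$\rho_J(\nabla F)\ge(1-\varepsilon)\rho_J(\nabla f)\ge(1-2\varepsilon)\kappa(J)\qquad\text{on }\mathcal K'.\qquad∎$$
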